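\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\ones}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\tmix}{t_{\rm mix}}
\newcommand{\thit}{t_{\rm hit}}
\newcommand{\tarc}{t_{\rm arc}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\title{Worst-case speed of modulus consensus in static signed networks and hitting times of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the discrete-time Altafini model $\xi(k+1)=A\xi(k)$, the opinions come to agree in absolute value whenever the stochastic matrix $W=|A|$ is primitive, no matter which ties are negative. Proskurnikov and Cao (2017) derived this from a recurrent inequality that involves only $W$. The inequality has no convergence rate. We ask whether $W$ nevertheless determines the worst-case speed of the signed network.

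We answer this question for time-invariant directed networks in terms of the mixing time $\tmix$ and the maximal hitting time $\thit$ of a primitive matrix $W$. For initial opinions in $[-1,1]$, the gap between the largest and smallest moduli at step $k$ is at most $2\thit/k+4e^{-k/(30\tmix)}$. If ties may also be weakened ($|A|\le W$), the worst gap is asymptotic to $\thit/(ek)$. We then take the worst case over all signs of the off-diagonal entries, not necessarily symmetric. If no agent gives one neighbor more than two thirds of the weight it gives to others, the time needed to reduce the gap to $1/10$ equals $\tmix+\thit$ up to universal factors. If $W$ has a positive diagonal entry, the convergence time of the opinions themselves equals $\tmix+\thit+\tarc$ up to universal factors, where $1/\tarc$ is the least stationary flow through an arc, all self-loops counting as one arc. The main tool is a dimension-free contraction of areas, which holds for time-varying networks as well.
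\end{abstract}

\section{Introduction}

The speed of iterative averaging in a cooperative network is well understood. The weights form a stochastic matrix $W$, and the agents agree once the Markov chain with transition matrix $W$ has mixed~\cite{Seneta,LevinPeres}. In a well-connected network the mixing time is far smaller than the number of agents.

Social and technical networks may also contain antagonistic ties. In the model of Altafini~\cite{Altafini} and its discrete-time version~\cite{Meng,Hendrickx,Liu}, an agent averages the opinions of its friends and the negated opinions of its enemies. Under suitable connectivity conditions the absolute values of the opinions have a common limit, which is called \emph{modulus consensus}. Proskurnikov and Cao~\cite{PC} explained why the signs play no role in these conditions. The absolute values obey the recurrent inequality $x(k+1)\le Wx(k)$, where $W$ is the matrix of unsigned weights, and all bounded solutions of this inequality converge to consensus if and only if $W$ is primitive. Time-varying inequalities are treated in~\cite{PC} and in~\cite{PCC}.

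This explanation is qualitative, since a solution of the inequality may leave consensus arbitrarily late. Quantitative results on signed networks have been obtained by other means. For a given sign pattern, the asymptotic rate is a spectral radius~\cite{Shi}. In undirected networks it can be estimated through Cheeger constants that depend on the signs~\cite{AtayLiu}, and the effect of different interaction types is studied in~\cite{YaoLi}. The closest general estimates known to us are those of Liu, Chen, Ba\c sar and Belabbas~\cite[Propositions~2 and~3]{Liu}, which use the lifting from~\cite{Hendrickx}. They allow time-varying graphs, but they are one-sided and concern the convergence of the opinions, which may come much later than the agreement of their moduli.

In this paper we fix $W$ and ask \emph{how long modulus consensus takes when the signs are constant but otherwise arbitrary}. Besides the mixing time, the answer involves the maximal \emph{hitting} time of the chain. We prove an upper bound for every primitive $W$, and a lower bound of the same order when no agent has a dominant neighbor. For every primitive $W$ with a self-loop, we also find the worst-case convergence time of the opinions up to universal factors. No reversibility of the chain and no lower bound on the weights are needed. For example, on the complete graph with equal weights, usual consensus takes one step, whereas in the worst case modulus consensus takes order $n$ steps and the opinions converge in order $n^2$ steps. For the last of these times, the estimate in~\cite{Liu} gives no better than order $n^3$.

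Hitting times are known to govern the response of unsigned averaging to noise~\cite{JO} and to local changes of weights~\cite{ComoFagnani}. Here they bound the disagreement that a solution of the recurrent inequality can accumulate over time. To turn this into a bound at each instant, we show that a signed network becomes almost one-dimensional on the mixing time scale of the unsigned one.

\section{Problem Setup}

\subsection{Preliminaries}

There are $n\ge2$ agents, and $\ones$ is the vector of ones. Absolute values and inequalities for vectors and matrices are understood entrywise. We write $\|x\|=\max_i|x_i|$ and $\osc x=\max_ix_i-\min_ix_i$, and $\|A\|=\max_i\sum_j|a_{ij}|$ is the induced norm. A non-negative matrix $W$ is \emph{stochastic} if $W\ones=\ones$, and \emph{primitive} if one of its powers is positive. Its \emph{arcs} are the pairs $(i,j)$ with $w_{ij}>0$. The Dobrushin coefficient of a stochastic matrix is~\cite{Seneta}
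\begin{equation}\label{eq.tau}
\tau(W)=1-\min_{i,j}\sum_l\min\{w_{il},w_{jl}\}=\max_{x\in[0,1]^n}\osc(Wx).
\end{equation}
Thus $\osc(Wx)\le\tau(W)\osc x$, and $\tau$ is submultiplicative.

Let $W$ be stochastic and primitive, with stationary distribution $\pi>0$. Then~\cite[Chapter~4]{LevinPeres}
\begin{equation}\label{eq.dist}
\tau(W^k)\le\|W^k-\ones\pi^\top\|\le2\tau(W^k).
\end{equation}
Let $Z_0,Z_1,\ldots$ be the Markov chain with transition matrix $W$. The symbols $\Prob_i$ and $\E_i$ refer to $Z_0=i$. Put $\theta_j=\min\{t\ge0:Z_t=j\}$ and $h_{ij}=\E_i\theta_j$. Conditioning on the first step and using Kac's formula for the mean return time, we have
\begin{equation}\label{eq.hit}
h_{jj}=0,\qquad h_{ij}=1+\sum_lw_{il}h_{lj}\quad(i\ne j),\qquad \frac1{\pi_j}=1+\sum_lw_{jl}h_{lj}.
\end{equation}
We use three characteristic times of $W$:
\begin{gather*}
\tmix=\min\{t\ge1:\tau(W^t)\le1/2\},\qquad \thit=\max_{i,j}h_{ij},\\
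\frac1{\tarc}=\min\Big\{\min_{i\ne j,\;w_{ij}>0}\pi_iw_{ij},\ \sum_i\pi_iw_{ii}\Big\}.
\end{gather*}
In words, $\tarc$ is the mean time between two passages of the least used arc, with all self-loops counted as a single arc.

\subsection{Signed networks and their worst-case times}

We study the system
\begin{equation}\label{eq.model}
\xi(k+1)=A\xi(k)\in\R^n,\qquad \|\xi(0)\|\le1.
\end{equation}
A real matrix $A$ is a \emph{signing} of $W$ if $|A|=W$ and $a_{ii}\ge0$ for all $i$. In this case~\eqref{eq.model} is the Altafini model. As in~\cite{PC,Liu}, the entries $a_{ij}$ and $a_{ji}$ may have different signs. Some of our results hold for all real matrices with $|A|\le W$, a class that also contains substochastic matrices. For any such matrix the moduli $x(k)=|\xi(k)|$ lie in $[0,1]^n$ and satisfy
\begin{equation}\label{eq.ineq}
x(k+1)\le Wx(k).
\end{equation}
By~\cite[Theorem~1]{PC}, $\osc x(k)\to0$ when $W$ is primitive.

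\begin{defn}
The \emph{modulus consensus time} $K_\ve(W)$ is the least integer $K\ge0$ such that $\osc|\xi(k)|\le\ve$ for all $k\ge K$, all signings $A$ of $W$ and all solutions of~\eqref{eq.model}.
\end{defn}

The inequality~\eqref{eq.ineq} remains true when the signs switch in time. In that setting no convergence rate exists, so a rate cannot follow from~\eqref{eq.ineq} alone.

\begin{prop}\label{prop.norate}
For every primitive stochastic $W$ there is $c>0$ such that, for any $k\ge1$, some signings $A(0),\ldots,A(k-1)$ of $W$ give $\osc|A(k-1)\cdots A(0)\ones|=c$.
\end{prop}
\begin{proof}
There are $i\ne j$ with $0<w_{ij}<1$, since otherwise $W$ would be a cyclic permutation. Keep all signs positive, except that $a_{ij}(k-1)=-w_{ij}$. This gives $c=1-|1-2w_{ij}|$.
\end{proof}

\section{Main Results}

We begin with a property of arbitrary signed networks and then specialize to static ones. The theorems of this section are proved in the Appendix.

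\subsection{Contraction of areas}

For $\xi,\eta\in\R^n$ let
\[
[\xi,\eta]=\max_{i,j}|\xi_i\eta_j-\xi_j\eta_i|.
\]
This is the largest area of a parallelogram spanned by two of the planar vectors $(\xi_i,\eta_i)$. It vanishes exactly when $\xi$ and $\eta$ are linearly dependent.

\begin{thm}\label{thm.area}
If $W$ is stochastic and $|A|\le W$, then for all $\xi,\eta\in\R^n$
\[
[A\xi,A\eta]\le\Big(1-\frac{(1-\tau(W))^2}{2}\Big)[\xi,\eta].
\]
\end{thm}

Measuring areas through $2\times2$ minors is the classical method of compound matrices~\cite{Muldowney}. The point of Theorem~\ref{thm.area} is that the factor depends neither on the signs nor on $n$. Replacing $A$ by $|A|$ term by term would give only $1-1/n$ for $W=\ones\ones^\top/n$, where the theorem gives $1/2$. The value $1/2$ is attained by $A=\frac12\left(\begin{smallmatrix}1&-1\\1&1\end{smallmatrix}\right)$.

\subsection{A rate that holds for all signs}

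Let $\sigma_\pi(x)=\big(\sum_i\pi_i(x_i-\pi^\top x)^2\big)^{1/2}$ be the standard deviation of $x$ with respect to $\pi$.

\begin{thm}\label{thm.rate}
Let $W$ be a primitive stochastic matrix and $|A|\le W$. Every solution of~\eqref{eq.model} satisfies, for all $k\ge1$,
\begin{align}
\osc|\xi(k)|&\le\frac{2\thit}{k}+4e^{-k/(30\tmix)},\label{eq.osc}\\
\sigma_\pi(|\xi(k)|)&\le2\sqrt{\frac{\tmix}{k}}+2e^{-k/(30\tmix)}.\label{eq.rms}
\end{align}
\end{thm}

By~\eqref{eq.rms} and Chebyshev's inequality, agents carrying almost all of the weight $\pi$ approximately agree in modulus after a multiple of $\tmix$ steps. Any longer delay is due to a group of small weight.

If ties may be weakened as well as negated, the first term of~\eqref{eq.osc} has the right order for every network, and the asymptotic constant can be found.

\begin{thm}\label{thm.exact}
For a primitive stochastic matrix $W$, let $D(k)$ be the maximum of $\osc|A^k\xi|$ over all $|A|\le W$ and $\|\xi\|\le1$. Then
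\[
\lim_{k\to\infty}kD(k)=\frac{\thit}{e}.
\]
\end{thm}

The maximizing matrix depends on $k$, which is how a polynomial rate arises in a family of linear systems. Section~\ref{sec.complete} exhibits the same law for signings.

\subsection{The modulus consensus time}

Negating the only opinion that an agent listens to does not change the modulus of the result. For a lower bound on $K_\ve$ we therefore need the agents to divide their attention.

\begin{assum}[No dominant neighbor]\label{ass.split}
$w_{ij}\le\frac23(1-w_{ii})$ whenever $i\ne j$.
\end{assum}

This holds, for instance, when each agent has at least two neighbors other than itself and weighs them equally. The self-weights are not restricted.

\begin{thm}\label{thm.mod}
Let $W$ be a primitive stochastic matrix satisfying Assumption~\ref{ass.split}. For $0<\ve\le1/10$,
\[
\max\Big\{\tmix,\frac{\thit}{4000}\Big\}\le K_\ve(W)\le\frac{4\thit}{\ve}+30\,\tmix\ln\frac8\ve .
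\]
In particular, $K_{1/10}(W)$ equals $\tmix+\thit$ up to universal factors.
\end{thm}

The proof of the lower bound uses signings whose negative entries lie in one row. Thus a single distrustful agent suffices to produce a delay of the worst possible order.

\begin{rem}
Assumption~\ref{ass.split} is used only for the bound $K_\ve\ge\thit/4000$, and there it cannot be dropped. Let $W=\left(\begin{smallmatrix}1-\gamma&\gamma\\1&0\end{smallmatrix}\right)$ with $0<\gamma\le\ve/2$. For any signing, $|\xi_2(k+1)|=|\xi_1(k)|$ and $|\xi_1(k+1)-\xi_1(k)|\le2\gamma$. Hence $K_\ve(W)\le1$, although $\thit=1/\gamma$.
\end{rem}

\subsection{The convergence time of the opinions}

A signing is \emph{balanced} if $A=SWS$ for a diagonal matrix $S$ with diagonal entries $\pm1$. Suppose that $W$ is primitive and has a positive diagonal entry. Then $A^\infty=\lim_kA^k$ exists for every signing. It equals $S\ones\pi^\top S$ in the balanced case and $0$ otherwise. This alternative is well known~\cite{Altafini,Meng,Liu} and also follows from our proof. A self-loop is necessary here, because otherwise $-W$ is a signing whose powers do not converge.

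\begin{defn}
The \emph{convergence time} $N(W)$ is the least integer $N\ge0$ such that $\|A^k-A^\infty\|\le1/2$ for all $k\ge N$ and all signings $A$ of $W$.
\end{defn}

Since $A^{rN}-A^\infty=(A^N-A^\infty)^r$, accuracy $2^{-r}$ is reached within $rN(W)$ steps.

\begin{thm}\label{thm.conv}
For every primitive stochastic matrix $W$ with at least one positive diagonal entry,
\[
\max\Big\{\tmix,\frac{\thit}{4},\frac{\tarc}{6}\Big\}\le N(W)\le120\,\tmix+17\,\thit+2\,\tarc .
\]
\end{thm}

The lower bounds limit what can be achieved by any design of the weights.

\begin{cor}\label{cor.design}
Under the hypotheses of Theorem~\ref{thm.mod}, $K_\ve(W)\ge(n-1)/4000$. Under the hypotheses of Theorem~\ref{thm.conv}, $N(W)\ge m/6$, where $m$ is the number of arcs that are not self-loops.
\end{cor}
\begin{proof}
Some agent $j$ has $\pi_j\le1/n$, so $\thit\ge n-1$ by the last identity in~\eqref{eq.hit}. The flows $\pi_iw_{ij}$ sum to one, so $\tarc\ge m$.
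\end{proof}

\section{Examples and Applications}

\subsection{Standard topologies}

Consider a connected undirected graph with $q$ edges and degrees $d_i\ge2$. Let $w_{ii}=1/2$, and let $w_{ij}=1/(2d_i)$ for adjacent agents. Then Assumption~\ref{ass.split} holds and $\tarc=4q$. Substituting the known mixing and hitting times~\cite{LevinPeres,AldousFill} into Theorems~\ref{thm.mod} and~\ref{thm.conv} gives the following exact orders of growth.

\begin{center}
\begin{tabular}{lccc}
\hline
Graph & Usual consensus, $\tmix$ & Moduli, $K_{1/10}$ & Opinions, $N$\\
\hline
Complete graph & $1$ & $n$ & $n^2$\\
Bounded-degree expander & $\log n$ & $n$ & $n$\\
Hypercube & $\log n\,\log\log n$ & $n$ & $n\log n$\\
Torus of fixed dimension $d\ge3$ & $n^{2/d}$ & $n$ & $n$\\
Two-dimensional torus & $n$ & $n\log n$ & $n\log n$\\
Cycle & $n^2$ & $n^2$ & $n^2$\\
\hline
\end{tabular}
\end{center}

The complete graph is the fastest of these networks when all ties are positive, but under the worst signs its opinions converge as slowly as those on a cycle. Expanders and tori of dimension at least three attain the linear order in Corollary~\ref{cor.design}.

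\subsection{The $1/k$ law for signings}\label{sec.complete}

Let $W=\ones\ones^\top/n$, so that $\tmix=1$, $\thit=n$ and $\tarc=n^2$. Let $n\to\infty$ with $k/n\to\infty$ and $k/n^2\to0$. Negate $r=\lceil n^2/(2k)\rceil$ off-diagonal entries in the first row. Let $\lambda$ be the larger root of $\lambda^2-\lambda+2r/n^2=0$, so that $1-\lambda\sim1/k$. Direct substitution shows that
\[
\xi(0)=\Big(1-\frac{2r}{n\lambda},1,\ldots,1\Big)^\top
\]
is an eigenvector with eigenvalue $\lambda$. It lies in $[0,1]^n$ for large $n$, and therefore
\[
\osc|\xi(k)|=\frac{2r}{n}\lambda^{k-1}\sim\frac{\thit}{ek}.
\]
Thus, even for signings, the coefficient $2$ in~\eqref{eq.osc} cannot be replaced by a universal constant smaller than $1/e$.

\subsection{Alignment of opinions in time-varying networks}

Although switching signs rule out a rate for the moduli, they do not affect the contraction of areas.

\begin{cor}\label{cor.tv}
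Let $|A(k)|\le W(k)$, where each $W(k)$ is stochastic. Given integers $0=k_0<k_1<\cdots$, put $\tau_r=\tau(W(k_r-1)\cdots W(k_{r-1}))$. Any two solutions $\xi,\eta$ of $\xi(k+1)=A(k)\xi(k)$ satisfy
\[
[\xi(k),\eta(k)]\le[\xi(0),\eta(0)]\prod_{r=1}^s\Big(1-\frac{(1-\tau_r)^2}{2}\Big),\qquad k\ge k_s.
\]
In particular, $[\xi(k),\eta(k)]\to0$ if averaging with the weights $W(k)$ reaches consensus from every initial time and state.
\end{cor}
\begin{proof}
Since $|AB|\le|A||B|$, Theorem~\ref{thm.area} applies to the product over each interval. The remaining steps do not increase the area. For the last claim, choose the $k_r$ so that $\tau_r\le1/2$.
\end{proof}

Suppose that $\xi_i$ and $\eta_i$ are the opinions of agent $i$ on two topics. If the longest of the vectors $(\xi_i,\eta_i)$ has length $L>0$, then all of them lie within distance $\min\{L,[\xi,\eta]/L\}\le[\xi,\eta]^{1/2}$ of the line it spans. The opinions thus line up along one axis, which may depend on time. Strong connectivity is not required, so the corollary covers networks in which modulus consensus fails~\cite{Meng}. For static networks, related effects have been obtained from eigenvalue gaps, both in the unsigned case~\cite{DeMarzo} and in the undirected signed case~\cite{Primer}.

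\section{Conclusions}

For a static signed network with primitive weights, the unsigned chain determines worst-case times up to universal factors. The moduli agree in time $\tmix+\thit$ when there are no dominant neighbors, and the opinions converge in time $\tmix+\thit+\tarc$ when there is a self-loop. We have not determined the order of $K_\ve$ in the presence of dominant neighbors, or the worst cases under the restriction $a_{ij}a_{ji}\ge0$. Our upper bounds remain valid in both situations.

\appendix[Proofs of Theorems~\ref{thm.area}--\ref{thm.conv}]

We first collect three lemmas. In all of them $W$ is a primitive stochastic matrix. The first applies the usual maximum principle for hitting times to time sums of a solution of~\eqref{eq.ineq}.

\begin{lem}\label{lem.sum}
For any solution of~\eqref{eq.ineq}, any agents $i,j$ and any $0\le a<b$,
\[
\sum_{t=a}^{b-1}\big(x_i(t)-x_j(t)\big)\le h_{ij}\max_l\big(x_l(a)-x_l(b)\big).
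\]
\end{lem}
\begin{proof}
Denote the maximum by $c$ and put $X=\sum_{t=a}^{b-1}x(t)$. Summing~\eqref{eq.ineq} gives $X-WX\le x(a)-x(b)\le c\ones$. Let $y_l=X_l-X_j-ch_{lj}$. By~\eqref{eq.hit}, $y_j=0$ and $y_l\le(Wy)_l$ for $l\ne j$. If $\max_ly_l$ were positive, the set of maximizers would exclude $j$ and no arc would leave it. This contradicts primitivity, so $y_i\le0$.
\end{proof}

The constant $h_{ij}$ is the best possible, as the solution $x_l(t)=\Prob_l(\theta_j>t)$ shows for $a=0$ and $b\to\infty$.

The second lemma is where the constancy of the signs is used. It relies on Theorem~\ref{thm.area}, whose proof below is independent of the lemmas. For a solution of~\eqref{eq.model} we write
\[
x(t)=|\xi(t)|,\qquad M(t)=\|\xi(t)\|,\qquad \alpha(t)=2\,(7/8)^{\lfloor t/\tmix\rfloor}.
\]
The sequence $M(t)\le1$ is non-increasing.

\begin{lem}\label{lem.profile}
Let $|A|\le W$ and $t\le k$. Then
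\begin{gather}
[\xi(t),\xi(k)]\le\alpha(t),\label{eq.par}\\
\|M(t)x(k)-M(k)x(t)\|\le\alpha(t),\label{eq.prof}
\end{gather}
and there is $c\in[0,1]$ with
\begin{equation}\label{eq.scale}
\|x(k)-cx(t)\|\le\sqrt{\alpha(t)}.
\end{equation}
\end{lem}
\begin{proof}
We have $\xi(t)=A^t\xi(0)$, $\xi(k)=A^t\xi(k-t)$ and $[\xi(0),\xi(k-t)]\le2$. By Theorem~\ref{thm.area}, the matrix $A^{\tmix}$ multiplies areas by at most $7/8$, and $A$ does not increase them. This proves~\eqref{eq.par}.

It follows that $|x_i(t)x_l(k)-x_l(t)x_i(k)|\le\alpha(t)$ for all $i,l$. Choosing $l$ with $x_l(k)=M(k)$ gives $M(k)x_i(t)\le M(t)x_i(k)+\alpha(t)$. Choosing $l$ with $x_l(t)=M(t)$ gives $M(t)x_i(k)\le M(k)x_i(t)+\alpha(t)$. This is~\eqref{eq.prof}.

If $M(t)=0$, then~\eqref{eq.scale} is trivial. Otherwise take $c=M(k)/M(t)$. The norm in~\eqref{eq.scale} is at most $\alpha(t)/M(t)$ by~\eqref{eq.prof}. It is also at most $M(t)$, because both vectors lie in $[0,M(k)]^n$. Multiplying the two bounds finishes the proof.
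\end{proof}

The lower bounds use the path expansion $(A^k\ones)_u=\E_u\prod_{t<k}\sgn a_{Z_tZ_{t+1}}$, valid whenever $|A|=W$. It implies
\begin{equation}\label{eq.path}
(A^k\ones)_u\ge1-2\,\Prob_u\big(a_{Z_tZ_{t+1}}<0\text{ for some }t<k\big).
\end{equation}
From now on, $v$ is an agent with $\max_uh_{uv}=\thit$.

\begin{lem}\label{lem.far}
For every integer $b\ge1$ there is an agent $u$ with $\Prob_u(\theta_v<b)\le b/\thit$. If all negative entries of a signing $A$ lie in row $v$, then $(A^k\ones)_u\ge1-2b/\thit$ for all $k\le b$.
\end{lem}
\begin{proof}
Let $p=\min_u\Prob_u(\theta_v<b)$. We may assume $p>0$. The Markov property gives $\Prob_u(\theta_v\ge rb)\le(1-p)^r$ for all $u$ and $r\ge0$. Hence $\thit\le b\sum_{r\ge0}(1-p)^r=b/p$. The second claim follows from~\eqref{eq.path}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm.area}}

Fix $i\ne j$ and put $\omega_{pq}=\xi_p\eta_q-\xi_q\eta_p$. We have to estimate
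\[
\Omega=(A\xi)_i(A\eta)_j-(A\xi)_j(A\eta)_i=\sum_{p,q}a_{ip}a_{jq}\omega_{pq}.
\]
This expression is affine in each entry of rows $i$ and $j$. It is therefore enough to consider $a_{ip}=s_pw_{ip}$ and $a_{jq}=s'_qw_{jq}$, where $s,s'\in\{\pm1\}^n$.

Let $\nu_p=\min\{w_{ip},w_{jp}\}$. Split the agents into the two classes $I_\pm=\{p:s'_p=\pm s_p\}$, and put $\nu_\pm=\sum_{p\in I_\pm}\nu_p$. Since $\omega$ is skew-symmetric,
\[
\sum_{p,q\in I_\pm}s_ps'_q\nu_p\nu_q\omega_{pq}=\pm\sum_{p,q\in I_\pm}(s_p\nu_p)(s_q\nu_q)\omega_{pq}=0.
\]
Subtract these two zero sums from $\Omega$. The coefficient of $\omega_{pq}$ then has modulus $w_{ip}w_{jq}-\nu_p\nu_q$ if $p$ and $q$ are in the same class, and $w_{ip}w_{jq}$ otherwise. Consequently
\[
|\Omega|\le(1-\nu_+^2-\nu_-^2)[\xi,\eta]\le\Big(1-\frac{(\nu_++\nu_-)^2}{2}\Big)[\xi,\eta].
\]
By~\eqref{eq.tau}, $\nu_++\nu_-\ge1-\tau(W)$.\hfill$\blacksquare$

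\subsection{Proof of Theorem~\ref{thm.rate}}

Let $J$ be the set of integers $t$ with $k/2\le t\le k$. It has more than $k/2$ elements. Since $\ln(8/7)>4/30$, every $t\in J$ satisfies
\begin{equation}\label{eq.err}
\sqrt{\alpha(t)}\le\sqrt{16/7}\,(7/8)^{k/(4\tmix)}\le2e^{-k/(30\tmix)}.
\end{equation}

Choose $i,j$ with $\osc x(k)=x_i(k)-x_j(k)$. By Lemma~\ref{lem.sum}, the sum of $x_i(t)-x_j(t)$ over $J$ is at most $\thit$. So $x_i(t)-x_j(t)\le2\thit/k$ for some $t\in J$. Then~\eqref{eq.scale} gives $\osc x(k)\le2\thit/k+2\sqrt{\alpha(t)}$, and~\eqref{eq.osc} follows from~\eqref{eq.err}.

To prove~\eqref{eq.rms}, use the inner product $\langle y,z\rangle_\pi=\sum_i\pi_iy_iz_i$ and its norm $\|\cdot\|_\pi$. Let $P=W^{\tmix}$. Its adjoint $P^*$ is stochastic, so $\tau(P^*P)\le1/2$. An eigenvector of $P^*P$ orthogonal to $\ones$ has positive oscillation, and hence its eigenvalue is at most $1/2$. This yields the standard estimate
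\[
\|Py\|_\pi^2\le\|y\|_\pi^2-\tfrac12\sigma_\pi(y)^2 .
\]
The numbers $F(t)=\|x(t)\|_\pi^2\in[0,1]$ are non-increasing by~\eqref{eq.ineq} and Jensen's inequality. Since $0\le x(t+\tmix)\le Px(t)$,
\[
\frac12\sum_{t\in J}\sigma_\pi(x(t))^2\le\sum_{t\in J}\big(F(t)-F(t+\tmix)\big)\le\tmix .
\]
So $\sigma_\pi(x(t))^2\le4\tmix/k$ for some $t\in J$. As $\sigma_\pi$ is a seminorm bounded by $\|\cdot\|$, the estimates~\eqref{eq.scale} and~\eqref{eq.err} give~\eqref{eq.rms}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.exact}}

\emph{Upper bound.} Let $k$ be large, $a=\lceil\sqrt k\rceil$ and $\gamma=k^4\alpha(a)$. Note that $\gamma=o(1/k)$ and that $\gamma$ depends only on $W$ and $k$. Consider any $|A|\le W$ and any solution of~\eqref{eq.model}. If $M(k)\le k^{-2}$, then $\osc x(k)\le k^{-2}$.

Otherwise let $p(t)=x(t)/M(t)$. By~\eqref{eq.prof}, $\|p(t)-p(k)\|\le\gamma$ for $a\le t\le k$. The product of the ratios $M(t+1)/M(t)$ over $a\le t<k$ is at least $M(k)$. Hence for one such $t$ the ratio $\lambda=M(t+1)/M(t)$ satisfies
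\[
0\le1-\lambda\le\ln\frac1\lambda\le\frac{\ln(1/M(k))}{k-a}.
\]
Apply Lemma~\ref{lem.sum} to the single step from $t$ to $t+1$ and divide by $M(t)$. Since $p(t)-\lambda p(t+1)\le(1-\lambda+2\gamma)\ones$, we get $\osc p(t)\le\thit(1-\lambda+2\gamma)$. Using $\osc p(k)\le\osc p(t)+2\gamma$ and $M\ln(1/M)\le1/e$, we conclude that
\[
\osc x(k)=M(k)\osc p(k)\le\frac{\thit}{e(k-a)}+2(\thit+1)\gamma .
\]
Thus $\limsup_kkD(k)\le\thit/e$.

\emph{Lower bound.} Let $A_s$ be the matrix $W$ with row $v$ multiplied by $1-s/\pi_v$. Then $0\le A_s\le W$ for $0\le s\le\pi_v$. The eigenvalue $1$ of $W$ is simple. Near $s=0$ there is therefore an analytic eigenpair $A_s\phi(s)=\mu(s)\phi(s)$ with $\mu(0)=1$, $\phi(0)=\ones$ and $\phi_v(s)=1$. Differentiating at $s=0$ gives
\[
(I-W)\phi'(0)=-\mu'(0)\ones-\mathbf e_v/\pi_v,
\]
where $\mathbf e_v$ is the $v$th coordinate vector. Multiplying by $\pi^\top$ shows that $\mu'(0)=-1$. Since $\phi_v'(0)=0$ and the kernel of $I-W$ is spanned by $\ones$, comparison with~\eqref{eq.hit} gives $\phi'_l(0)=h_{lv}$ for all $l$.

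Take $s=1/k$ and $\xi(0)=\phi(s)/\|\phi(s)\|$, which is positive for large $k$. Then
\[
D(k)\ge\mu(1/k)^k\,\frac{\osc\phi(1/k)}{\|\phi(1/k)\|}=(1+o(1))\frac{\thit}{ek}.
\]
This completes the proof.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.mod}}

Each term of~\eqref{eq.osc} is at most $\ve/2$ once $k\ge4\thit/\ve$ and $k\ge30\tmix\ln(8/\ve)$. Both thresholds exceed $1$, so the upper bound follows.

For the lower bound it suffices to consider $K=K_{1/10}(W)$. Taking $A=W$ and $\xi(0)\in[0,1]^n$ shows that $\tau(W^K)\le1/10$, so $K\ge\tmix$. Suppose, for a contradiction, that $\thit\ge4000K$. Put
\[
a=2K,\qquad b=\lfloor\thit/40\rfloor\ge100K,\qquad \rho=1-120/\thit\ge0.97,
\]
and let $u$ be the agent given by Lemma~\ref{lem.far} for this $b$.

\emph{Step 1: choice of the signing.} Since $\tmix<b$, we have $(W^{\tmix})_{uv}\le1/40$. The definition of $\tmix$ then gives
\[
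1-\tmix(1-w_{vv})\le(w_{vv})^{\tmix}\le(W^{\tmix})_{vv}\le\frac12+\frac1{40},
\]
so $1-w_{vv}\ge1/(4\tmix)$.

Split the agents other than $v$ into sets $J_1,J_2$ whose weights $m_r=\sum_{j\in J_r}w_{vj}$ are both at least $(1-w_{vv})/3$. Assumption~\ref{ass.split} makes this possible: if some neighbor has at least this weight, take it alone as $J_1$, and otherwise add neighbors to $J_1$ until this weight is first reached. For either numbering of the two sets,
\begin{equation}\label{eq.m}
m_2\le2m_1,\qquad 1-\rho\le\frac{0.03}{\tmix}\le\frac{\rho}{12\tmix}\le\rho m_1 .
\end{equation}
Let $g_l=\E_l\rho^{\theta_v}\in[0,1]$ and $q_r=\sum_{j\in J_r}w_{vj}(1-g_j)$. Number the sets so that $q_1\le q_2$. Let $A$ be obtained from $W$ by negating the entries $w_{vj}$ with $j\in J_1$, and let $\xi(k)=A^k\ones$.

\emph{Step 2: a time average of $\xi_v$ is small.} The vector $z=(1-\rho)\sum_{k\ge0}\rho^k\xi(k)$ satisfies $z=(1-\rho)\ones+\rho Az$. Both $\ones-z$ and $g$ solve the equations $y_l=\rho(Wy)_l$, $l\ne v$. As $\rho<1$, a solution is determined by $y_v$. Since $g_v=1$, it follows that $\ones-z=(1-z_v)g$, that is, $z_l=z_v+(1-g_l)(1-z_v)$. The equation in row $v$ now reads
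\[
z_v=1-\rho+\rho(1-2m_1)z_v+\rho(q_2-q_1)(1-z_v).
\]
Hence $z_v=Q/(Q+2\rho m_1)$, where $Q=1-\rho+\rho(q_2-q_1)$. Because $0\le q_2-q_1\le m_2$, the bounds~\eqref{eq.m} give $0<Q\le3\rho m_1$. Therefore
\begin{equation}\label{eq.z}
0<z_v\le3/5.
\end{equation}

\emph{Step 3: the same average is large.} For $a\le k\le b$, Lemma~\ref{lem.far} gives $\xi_u(k)\ge0.95$, and the definition of $K$ then gives $|\xi_v(k)|\ge0.85$. The sign of $\xi_v(k)$ is constant on this interval. Indeed, opposite signs at times $t<k$ would give
\[
[\xi(t),\xi(k)]\ge2\cdot0.95\cdot0.85>2(7/8)^2\ge\alpha(t),
\]
contrary to~\eqref{eq.par}. The total weight of the interval $[a,b]$ in the average $z$ is
\[
\rho^a-\rho^{b+1}\ge1-\frac{240K}{\thit}-e^{-3}\ge0.89 .
\]
Since $|\xi_v(k)|\le1$ at all other times, $|z_v|\ge0.85\cdot0.89-0.11>3/5$. This contradicts~\eqref{eq.z}.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm.conv}}

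\emph{Upper bound.} If $A=SWS$ is balanced, then~\eqref{eq.dist} gives $\|A^k-S\ones\pi^\top S\|\le2\tau(W^k)$. This tends to zero and is at most $1/2$ for $k\ge2\tmix$.

Now let $A$ be unbalanced, and put $a=120\tmix+\lceil16\thit\rceil$. For $t\ge a$ we have $\alpha(t)<1/8$, and $\osc x(t)<1/4$ by~\eqref{eq.osc}. Suppose that a solution of~\eqref{eq.model} has $M(k)>1/2$ for some $k\ge a$. Then $x_l(t)>1/4$ for all $l$ and all $a\le t\le k$.

Let $s(t)\in\{\pm1\}^n$ be the vector of signs of $\xi(t)$, and let $a\le t<k$. If one agent kept its sign from time $t$ to $t+1$ and another changed it, we would have $[\xi(t),\xi(t+1)]>1/8$, contrary to~\eqref{eq.par}. So $s(t+1)=\pm s(t)$. Next,
\[
\pi^\top x(t)-\pi^\top x(t+1)=\sum_{i,j}\pi_i\big(w_{ij}-s_i(t+1)a_{ij}s_j(t)\big)x_j(t),
\]
and each bracket equals $0$ or $2w_{ij}$. If $s(t+1)=s(t)$, the value $2w_{ij}$ occurs on some arc with $i\ne j$, because $A$ is unbalanced. If $s(t+1)=-s(t)$, it occurs on every self-loop. In both cases the sum is at least $1/(2\tarc)$.

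As $\pi^\top x(a)\le1$ and $\pi^\top x(k)>1/4$, we get $k<a+\frac32\tarc$. Thus $\|A^k\|\le1/2$ for all $k\ge a+\lceil\frac32\tarc\rceil$, and in particular $A^\infty=0$. The stated bound follows because $\thit\ge1$ and $\tarc\ge2$.

\emph{Lower bound.} Write $N=N(W)$. Taking $A=W$ and using~\eqref{eq.dist} gives $N\ge\tmix\ge1$.

Negate a single entry $w_{ij}>0$ with $i\ne j$. The arc $(i,j)$ lies on a simple directed cycle, and the product of the signs along this cycle is negative. So the signing is unbalanced, and $\|A^N\|\le1/2$. Averaging~\eqref{eq.path} over $\pi$ and applying the union bound, we obtain
\[
1/2\ge\pi^\top A^N\ones\ge1-2N\pi_iw_{ij},
\]
that is, $N\ge1/(4\pi_iw_{ij})$. If the entry is chosen in row $v$, Lemma~\ref{lem.far} with $b=N$ gives $1/2\ge1-2N/\thit$, that is, $N\ge\thit/4$.

Finally, let $A$ be the signing in which all non-zero off-diagonal entries are negative, and put $\ell=\sum_i\pi_iw_{ii}$. The matrix $B=-A$ has negative entries only on the diagonal, so~\eqref{eq.path} gives $\pi^\top B^k\ones\ge1-2k\ell$. Both $A^N$ and $A^{N+1}$ are within $1/2$ of $A^\infty$, and therefore
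\[
1\ge\|A^N-A^{N+1}\|=\|B^N+B^{N+1}\|\ge2-2(2N+1)\ell\ge2-6N\ell .
\]
Hence $N\ge1/(6\ell)$. Together with the bound for single arcs, this gives $N\ge\tarc/6$.\hfill$\blacksquare$

\end{document}
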